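# Principal components of the spectrum in the generalized Burin–Maksimov model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the use of the singular value decomposition as a test of Poisson statistics, we ask how many principal components a random spectrum has. We consider a ring of $N$ sites with hopping $N^{\gamma/2}/R^a$, for any $a>0$ and $0<\gamma<1$, and diagonal disorder of variance $W^2$ from a class containing the Gaussian and box distributions. We find rigorously the large-$N$ covariance of the ordered levels away from the band edges and the band centre. Each such level has variance $3W^2/2N$, and the distant levels $n$ and $N-n$ are correlated beyond their common shift. The number of principal components of a bulk window is of order $N^\gamma$. For a bulk window on one side of the centre and many more than $N^\gamma$ realizations, the Poisson power spectrum $k^{-2}$ is replaced by $(k+k_*)^{-2}$, for $k$ of order $N^\gamma$ above an explicit threshold. The shift $k_*$ is an integral of the weak-disorder localization length. For a fixed number of realizations and Gaussian or box disorder, the power spectrum of all $N$ levels becomes flat, apart from at most four modes.

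## 1 Introduction

Level statistics is the usual way to tell localized states from extended ones without looking at wave functions. The levels of extended states repel, while those of localized states resemble independent random numbers. Many-body localization blurs this distinction: the statistics is Poisson, yet the number of configurations covered by an eigenstate grows as a power of the Hilbert-space dimension [1].

Tang and Khaymovich [2] proposed a random matrix with the same combination of properties, by multiplying the power-law hopping of the Burin–Maksimov model [3] by $N^{\gamma/2}$. They argued that for $0<\gamma<1$ the bulk states cover $\xi\sim N^\gamma$ sites and do not repel. As a global test they arranged $N_r$ realizations of the spectrum into a matrix and computed its squared singular values $PS_k$, following [4,5]. They reported that the decay exponent of this power spectrum drifts towards the Poisson value $2$. They also asked for global spectral properties which separate their phase from a localized one.

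This test is a principal component analysis, which suggests a more basic question. *What is the covariance matrix of the ordered levels, and how many principal components does it have?* For independent levels the covariance is that of a Brownian bridge, and a bounded number of components carries most of the variance.

In this paper we compute the bulk covariance in the model of Ref. [2]. The main findings are the following.

1. Apart from a rigid shift, the variance of a bulk window is shared among $\sim N^\gamma$ comparable components. The exponent $\gamma$ can therefore be read from the position of a knee in $PS_k$.
2. After the shift is removed, the slow fluctuations of the levels near $n$ and near $N-n$ are anticorrelated.
3. At fixed $N_r$, with Gaussian or box disorder, the fitted exponent tends to $0$ as $N\to\infty$.

The closest rigorous work is that of Kritchevski, Valkó and Virág [6] on the nearest-neighbour chain at the critical scaling, which corresponds to $\gamma=1$. The decomposition $3/2=1+1/2$ of the phase variance and the saturation of counting fluctuations appear there. A central limit theorem for one-dimensional level counting at fixed disorder goes back to Ref. [7]. The function $(1+u)^{-2}$, which we meet below, is known from Berezinskii's recursion and from the reflection of a pulse by a random medium [8,9]. Level correlations in short-range wires were studied in [10,11], and the Fourier version of the power spectrum in [12]. For power-law hopping, Jiang and Shi [13] recently proved pure point spectrum for $a>3/2$ and box disorder of any fixed strength. We know of no earlier result on the level covariance for such hopping, and no derivation of the singular-value law even for the nearest-neighbour chain. Our proofs include the non-summable case $a\le1$ and use no localization estimate.

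The model is the $N\times N$ matrix
$$
H_{mm'}=\varepsilon_m\delta_{mm'}+\frac{t\,(1-\delta_{mm'})}{\|m-m'\|^{a}},\qquad t=N^{\gamma/2},\tag{1}
$$
where $\|m\|=\min(|m|,N-|m|)$. Throughout, $a>0$, $0<\gamma<1$ and $W>0$ are fixed, and $\varepsilon_m=WV_m$. The $V_m$ are independent, with a common $N$-independent law of mean $0$, variance $1$ and finite moments of all orders. This law has a bounded density $P$, which is bounded below by a positive constant on some interval.

## 2 Known methods

Here we fix the notation and recall standard tools. Only Sec. 2.1 is needed to read the results in Sec. 3.

### 2.1 Hopping spectrum and localization length

On the infinite line the hopping has dispersion and velocity
$$
j(q)=2\sum_{R\ge1}\frac{\cos qR}{R^a},\qquad
v(q)=-j'(q)=\frac{\sin q}{\Gamma(a)}\int_0^\infty\frac{s^{a-1}\sinh s\,ds}{(\cosh s-\cos q)^2}.\tag{2}
$$
Thus $j$ is even, analytic on $(0,2\pi)$ and strictly decreasing on $(0,\pi]$. For $a<1$ it diverges at $q=0$ as a positive multiple of $|q|^{a-1}$. We set
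$$
\lambda=\frac Wt,\qquad g(q)=\frac{\lambda}{v(q)},\qquad \xi(q)=\frac1{g(q)^2}=\frac{v(q)^2}{W^2}N^\gamma .\tag{3}
$$
The length $\xi$ is the usual weak-disorder localization length, and agrees with the estimate of Ref. [2]. For us, Eq. (3) is its definition.

### 2.2 Level counting

Let $V={\rm diag}(V_m)$. For a deterministic symmetric matrix $T$ of size at most $N$, let $\mathcal N[T](e)$ be the number of eigenvalues of $T+\lambda V$ above $e$. A perturbation of rank $r$ changes it by at most $r$. Wegner's estimate [14] states that
$$
\mathbb E\,\#\{\text{eigenvalues of }T+\lambda V\text{ in }I\}\le \|P\|_\infty N|I|/\lambda .\tag{4}
$$

We use stochastic domination [15] in its moment form. For deterministic $Y$, the notation $X\prec Y$, or $X=O_\prec(Y)$, means that $\|X\|_{L^p}\le C_{p,\epsilon}N^\epsilon Y$ for all $p<\infty$ and $\epsilon>0$. Then $|X|\le N^\epsilon Y$ with overwhelming probability (w.o.p.), that is, outside an event of probability $O(N^{-d})$ for every $d$. The converse holds if all $L^p$ norms of $X/Y$ are bounded by a fixed power of $N$, as they always are below. By Burkholder's inequality, a sum of $k$ martingale differences of size $O_\prec(Y)$ is $O_\prec(\sqrt k\,Y)$.

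We call $X$ *negligible* if $X\prec1$ and $\|X\|_{L^2}=O(N^{-c})$ for some $c>0$. All estimates are uniform for $q$ in compact subsets of $(0,\pi)$.

### 2.3 Phase formalism

Consider the open nearest-neighbour chain
$$u_{m+1}+u_{m-1}+2g\sin q\,V_mu_m=2\cos q\,u_m,\qquad u_0=0 .$$
Write $(u_m,u_{m-1})\propto(\sin\theta_m,\sin(\theta_m-q))$, as in [16]. One step lowers $\cot\theta$ by $2gV_m$ and then adds $q$ to $\theta$. Therefore
$$
\theta_1=q,\qquad \theta_{m+1}=q+\Phi_{gV_m}(\theta_m),\tag{5}
$$
where $\Phi_x$ is the time-$x$ flow of the vector field
$$f(\theta)=1-\cos2\theta .$$
By Sturm's oscillation theorem, the chain of $n$ sites has $\theta_{n+1}/\pi+O(1)$ eigenvalues above $2\cos q$. Closing it into a ring is a perturbation of rank two.

## 3 Results

Order the levels of (1) as $E_1\ge\dots\ge E_N$ and put $q_n=\pi n/N$. Two functions of $r\ge0$ describe their fluctuations:
$$
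S_0(q,r)=\frac{\xi(q)}{(\xi(q)+r)^2},\qquad
S_1(q,r)=-\frac{B\kappa^2}{(\kappa\cosh\kappa r+A\sinh\kappa r)^2}.\tag{6}
$$
Here, with $g=g(q)$ and $g'=g(\pi-q)$,
$$
A=(g+g')^2+\tfrac12(g^2+g'^2),\qquad B=gg',\qquad \kappa=\sqrt{A^2-B^2}.\tag{7}
$$

**Theorem 1 (covariance).** *Let $q_n\to q$ and $q_{n'}\to q'$ as $N\to\infty$, with $q,q'\in(0,\pi)\setminus\{\pi/2\}$. Then*
$$
\frac{N}{W^2}{\rm Cov}(E_n,E_{n'})=1+\frac12\int_0^\infty\!\Big[S_0(q,r)\cos\frac{2\pi(n-n')r}{N}+S_1(q,r)\cos\frac{2\pi(n+n'-N)r}{N}\Big]dr+o(1).\tag{8}
$$
*Any finite family of such variables $\sqrt N(E_n-\mathbb EE_n)$ has a jointly Gaussian limit whenever its covariances converge.*

*For fixed $x>0$, the number $\mathcal N_I$ of levels in $I=[\,tj(q),\,tj(q)+\pi x\,tv(q)/\xi(q)\,]$ has mean $(x+o(1))N/\xi(q)$, and*
$$
{\rm Var}\,\mathcal N_I=\frac{N}{\pi^2\xi(q)}\Big[\int_0^\infty\frac{1-\cos2\pi xu}{(1+u)^2}\,du+o(1)\Big].\tag{9}
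$$

The first term of (8) is the rigid shift of all levels by $\bar\varepsilon=N^{-1}\sum_m\varepsilon_m$. Since $\int S_0\,dr=1$, we get $N\,{\rm Var}\,E_n\to\frac32W^2$, independently of $a$, $\gamma$ and $q$.

The variance (9) approaches the mean at small $x$, as for a Poisson process, and saturates at $N/(\pi^2\xi)$ at large $x$. It is the number variance associated with the form factor $[\tau/(\tau+\xi/N)]^2$, with $\tau$ in units of the Heisenberg time.

The term $S_1$ couples the mirror levels $n$ and $N-n$. It is natural to combine these into a pair, with spectral density
$$
S(q,r)=\begin{pmatrix}S_0(q,r)&S_1(q,r)\\ S_1(q,r)&S_0(\pi-q,r)\end{pmatrix},\qquad 0<q<\frac\pi2 .\tag{10}
$$
At $r=0$ this matrix has rank one and a negative off-diagonal entry. The correlation coefficient of the two components thus tends to $-1$ for the slow modes, $r/\xi\to0$.

We turn to the power spectrum. Fix a closed interval $K\subset(0,\pi)$ of positive length, which may contain $\pi/2$. Let the rows of the matrix $\mathcal E$ be $N_r$ independent realizations of $(E_n)_{q_n\in K}$, and let $PS_1\ge PS_2\ge\dots$ be its squared singular values. Let $S_K$ be the matrix (10) with the row and column of any momentum, $q$ or $\pi-q$, outside $K$ set to zero. The limits below hold in probability.

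**Theorem 2 (bulk window).** *(a) Let $N_r/N^\gamma\to\infty$ and $\mu=\mu_0N^{-\gamma}$, with $\mu_0>0$ fixed. Then*
$$
\#\{k:PS_k>N_r\mu\}=\frac2\pi\int_0^{\pi/2}\!dq\int_0^\infty\!dr\;\#\Big\{\text{eigenvalues of }\tfrac{W^2}{4}S_K(q,r)\text{ above }\mu\Big\}+o(N^\gamma).\tag{11}
$$

*(b) Assume in addition that $\pi/2\notin K$. Let $k/N^\gamma$ have a finite positive limit, and let $k\ge k_0=\frac2\pi\int_K(\sqrt{\xi\,\max_K\xi}-\xi)\,dq$. Then*
$$
\boxed{\;\frac{PS_k}{N_r}=\frac{E_K^2\,(1+o(1))}{\pi^2\,(k+k_*)^2},\qquad k_*=\frac2\pi\int_K\xi(q)\,dq\;}\tag{12}
$$
*where $E_K=t\int_Kv\,dq$ is the energy width of the window.*

*(c) If instead $N_r\ge5$ is fixed, then $PS_k\to|K|W^2/2\pi$ for $3\le k\le N_r-2$. If $1\ll N_r\ll N^\gamma$, the same limit holds for $\eta N_r\le k\le(1-\eta)N_r$, with any fixed $\eta>0$.*

For independent levels the large-$k$ law is (12) with $k_*=0$. So the Poisson prefactor is unchanged, and the localization length enters as a shift of the mode index. For a narrow window $k_0\ll k_*$, and (12) describes both a plateau and its crossover to $k^{-2}$.

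The flattening in (c) persists when no level is discarded.

**Theorem 3 (entire spectrum).** *Assume also that the law of $V_m$ obeys a Poincaré inequality, ${\rm Var}\,\phi(V_m)\le C\,\mathbb E\,\phi'(V_m)^2$, as the Gaussian and box laws do. Form $\mathcal E$ from all $N$ levels, with fixed $N_r\ge5$. Then $PS_3/PS_{N_r-2}\to1$ and $PS_{N_r-2}\ge W^2/2-o(1)$.*

In particular, with $400$ realizations and a fit over $5\le k\le100$, as in Ref. [2], the fitted exponent tends to zero. This does not conflict with the data of that paper, where $N^\gamma\le128$. It shows that their drift towards $2$ cannot be extrapolated at fixed $N_r$.

## 4 Analytical consideration

We cut the ring into blocks slightly longer than $\xi$, compare each block with a nearest-neighbour chain, and express the ordered levels through the phases (5). The scales are
$$
M=N\lambda^2,\qquad L=N^{\min(\gamma,1-\gamma)/20},\qquad \ell=\lceil L\lambda^{-2}\rceil .\tag{13}
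$$
Note that $L\le C\lambda^{-1/10}$ and $L\le CM^{1/20}$. We partition $\{1,\dots,N\}$ into consecutive *blocks* with lengths between $\ell$ and $2\ell$.

### 4.1 Cutting the ring

For an interval $\Lambda$ of $n\le N$ sites, let $T_\Lambda$ be the open-chain matrix $|m-m'|^{-a}$ with zero diagonal. For $n\ge\ell$, let $J_\Lambda$ be the circulant matrix with eigenvalues $j(p)$ at the nonzero momenta $p=2\pi k/n$, and with eigenvalue $j(2\pi/n)$ at $p=0$.

**Lemma 1.** *Uniformly in $e$, we have $\mathcal N[J_\Lambda](e)-\mathcal N[T_\Lambda](e)\prec1$. If $\Lambda$ is split into two intervals $\Lambda_1,\Lambda_2$, then $\mathcal N[T_\Lambda](e)-\mathcal N[T_{\Lambda_1}](e)-\mathcal N[T_{\Lambda_2}](e)\prec1$.*

*Proof.* It suffices to write each difference of hopping matrices, for any $d$, as a matrix of rank $O(\log^2N)$ plus a matrix of norm $O(N^{-d})$. Indeed, by (4) the second part affects the count with probability $O(N^{2-d})$.

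Consider $(y+y')^{-a}$ with $1\le y\le N$ and $0\le y'\le N$. For $2^i\le y<2^{i+1}$, expand it in $y$ around $3\cdot2^{i-1}$. The expansion parameter is at most $1/3$ and each term has rank one. So $O(\log N)$ terms suffice in each of the $O(\log N)$ dyadic ranges. The coupling between $\Lambda_1$ and $\Lambda_2$ has this form.

Periodizing the hopping shows that $J_\Lambda-T_\Lambda$ has entries
$$
{\rm const}+\sum_{k\ge1}\big[(kn+x)^{-a}+(kn-x)^{-a}-2(kn)^{-a}\big],\qquad x=m-m' .
$$
The series converges for every $a>0$, and constants affect only the mode $p=0$. The terms $(n\pm x)^{-a}$ have the form just treated. The sum over $k\ge2$ is analytic and bounded in the disc $|x|\le3n/2$. Its Taylor polynomial of degree $O(\log N)$ has the required accuracy and gives a matrix of rank $O(\log N)$. ∎

### 4.2 Matrix inversion

On a ring $\Lambda$ of $n\in[\ell,N]$ sites, let $\Delta$ be the nearest-neighbour hopping, with eigenvalues $2\cos p$. Set
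$$D_0=J_\Lambda-j(q),\qquad D_1=\frac{v(q)}{2\sin q}(\Delta-2\cos q).$$
We first show that local functions of the disorder self-average in any state which is close to a plane wave at short distances.

**Lemma 2.** *Let $\rho$ be a real symmetric circulant matrix with diagonal entry $\rho_0$. Assume that its eigenvalues, as a function of $p$, have supremum and total variation $O(1)$. Let $Q=V\rho V-\rho_0$, or let $Q=\tau(V)-\mathbb E\tau(V_1)$ with $\tau$ bounded. Then there is a random $Y\prec1$ such that all unit vectors $\psi$ satisfy*
$$
|\langle\psi,Q\psi\rangle|\le Y\big(\lambda^{1/3}+\lambda^{-2/3}\|D_1\psi\|\big).\tag{14}
$$

*Proof.* Divide the ring into arcs with lengths between $\ell_0=\lceil\lambda^{-2/3}\rceil$ and $2\ell_0$. Let $\Pi$ be the orthogonal projector onto vectors which are combinations of $e^{\pm iqm}$ on each arc. Variation of constants, with the bounded kernel $\sin q(m-m')/\sin q$, gives $\|\psi-\Pi\psi\|\le C\ell_0\|D_1\psi\|$.

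The range of $\Pi$ has an orthonormal basis with two vectors per arc and entries $O(\ell_0^{-1/2})$. Summation by parts gives $|\rho_{mm'}|\le C/(1+\|m-m'\|)$. A matrix element of $V\rho V-\rho_0$ in this basis is a centred quadratic form in the $V_m$. Its $L^p$ norm is at most $C_p$ times the Hilbert–Schmidt norm of its coefficients. For arcs whose indices are $k$ apart around the ring, it is therefore $O_\prec(\ell_0^{-1/2}/(1+k))$. Summing along rows gives $\|\Pi Q\Pi\|\prec\ell_0^{-1/2}$.

The same bound holds for the diagonal $Q$, whose matrix elements are sums of independent centred variables. In both cases $\|Q\|\prec1$, and (14) follows. ∎

The next step is a continuous version of the matrix-inversion trick of Ref. [17]. Define
$$
\rho(p)=\frac1{j(p)-j(q)}-\frac{\sin q}{v(q)(\cos p-\cos q)},\qquad
\bar\rho(q)=\int_{-\pi}^{\pi}\rho(p)\frac{dp}{2\pi},\qquad e(q)=j(q)-\lambda^2\bar\rho(q).\tag{15}
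$$
The poles at $p=\pm q$ cancel. Near $p=0$ the first term is bounded and monotone in $|p|$, even when $j$ diverges. Hence $\rho$ is bounded and has bounded variation for every $a>0$. Its derivative in $q$ is also bounded, so $e'(q)=-v(q)+O(\lambda^2)$.

**Lemma 3.** *For a block $\Lambda$, w.o.p. and for all $|y|\le1/\ell$,*
$$
\mathcal N[D_1](2/\ell)\le\mathcal N[J_\Lambda](e(q)+y)\le\mathcal N[D_1](-2/\ell).\tag{16}
$$

*Proof.* Regard $\rho$ as a circulant matrix, using the eigenvalue of $J_\Lambda$ in place of $j(0)$. Then $\rho_0=\bar\rho+O(1/\ell)$. Interpolate between $D_0$ and $D_1$ by
$$D_s=\frac{D_1}{1+(1-s)\rho D_1},\qquad \partial_sD_s=D_s\rho D_s,\qquad 0\le s\le1 .$$
The denominator equals $s+(1-s)D_1/D_0$, where the ratio is $1$ at $p=\pm q$. It is positive by the monotonicity of $j$, and it is bounded above. Thus $\|D_1\psi\|\le C\|D_s\psi\|$.

Follow an analytic eigenpair $(x(s),\psi)$ of $D_s+\lambda V$ and put $z(s)=x(s)+(1-s)\lambda^2\bar\rho$. We have $D_s\psi=(x-\lambda V)\psi$. Whenever $|z|\le\lambda^2$, this gives $\|D_1\psi\|\le C\lambda(1+\|V\|)$, and Lemma 2 yields
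$$
z'(s)=\langle(x-\lambda V)\psi,\rho\,(x-\lambda V)\psi\rangle-\lambda^2\bar\rho=O_\prec(\lambda^{7/3}).
$$
The bound holds simultaneously for all $s$ and all eigenpairs. So w.o.p. $|z'|\le1/(2\ell)$ throughout the region $|z|\le\lambda^2$, which contains $[-2/\ell,2/\ell]$. Consequently $z(0)>y$ implies $z(1)>-2/\ell$, and $z(1)>2/\ell$ implies $z(0)>y$. Since $e(q)+z(0)$ runs over the eigenvalues of $J_\Lambda+\lambda V$, this is (16). ∎

### 4.3 Levels of one block

From now on $\theta_m=\theta_m(q)$ solves (5) with $g=g(q)$, restarted from $q$ at the first site of every block. It depends only on earlier sites of its own block. We call $q$ *regular* if $|q-\pi/2|\ge\lambda^{3/2}$.

**Lemma 4.** *There are a deterministic function $w=w_q$, with $\frac12\le w\le2$, and a number $\tilde q=q+O(\lambda^{3/2})$ such that, for every block $\Lambda$ and $|y|\le1/\ell$,*
$$
\pi\mathcal N[J_\Lambda](e(q)+y)=|\Lambda|\tilde q+g\sum_{m\in\Lambda}V_m(wf)(\theta_m)+\eta_\Lambda,\qquad \eta_\Lambda\prec\sqrt L,\quad \mathbb E|\eta_\Lambda|\prec1.\tag{17}
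$$
*For regular $q$ one has $w\equiv1$ and $\tilde q=q$.*

*Proof.* Let $\phi$ be bounded with two bounded derivatives. Expand $\phi(\theta_{m+1})$ using (5) and sum over the block. The first-order terms form a martingale, so
$$
\sum_{m\in\Lambda}[\phi(\theta_m+q)-\phi(\theta_m)]\prec1+\lambda\sqrt\ell+\lambda^2\ell\le CL .\tag{18}
$$
Hence $\sum e^{2i\theta_m}\prec L$, and for regular $q$ also $\sum e^{4i\theta_m}\prec L\lambda^{-3/2}$. Next,
$$
\theta_{m+1}-\theta_m=q+gV_mf(\theta_m)+g^2V_m^2\big(\sin2\theta_m-\tfrac12\sin4\theta_m\big)+O_\prec(\lambda^3).
$$
In the sum over the block, replacing $V_m^2$ by $1$ costs $O_\prec(\lambda^2\sqrt\ell)$. For regular $q$, the oscillating terms then contribute $O_\prec(L\lambda^{1/2})$, and the remainders contribute $O_\prec(L\lambda)$. By Sec. 2.3 we obtain the case $y=0$ of
$$
\pi\mathcal N[D_1](y)=|\Lambda|\tilde q+\mathcal M_y+O_\prec(1),\qquad \mathbb E\mathcal M_y=0,\quad \mathcal M_y\prec\sqrt L,\tag{19}
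$$
where $\mathcal M_0$ is the martingale term in (17). The Appendix proves this for the remaining $q$.

For $|y|\le2/\ell$, the relevant recursion is (5) with parameters $q+O(1/\ell)$ and $g(1+O(1/\ell))$. This adds an error $O_\prec(1/\ell)$ to each step. The same computation, applied to the phases of that recursion, gives (19).

By (19), the nonnegative variable $\mathcal N[D_1](-2/\ell)-\mathcal N[D_1](2/\ell)$ is $O_\prec(\sqrt L)$ and has mean $O_\prec(1)$. By Lemma 3, w.o.p. it bounds $|\mathcal N[J_\Lambda](e(q)+y)-\mathcal N[D_1](0)|$. ∎

### 4.4 From blocks to ordered levels

Let $\mathcal N(e)$ count the eigenvalues of $H/t$ above $e$. Write $J$ for $J_\Lambda$ on all $N$ sites, $\widetilde{\mathcal N}=\mathcal N[J]$, and
$$
\bar n(q)=\mathbb E\widetilde{\mathcal N}(e(q)),\qquad X(q)=\frac1{\sqrt N}\sum_{m=1}^NV_m(wf)(\theta_m),\qquad \beta(q)=\frac1N\sum_{m=1}^N\mathbb E(wf)(\theta_m).\tag{20}
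$$
By (18), $\beta=1+O(N^{-c})$ for regular $q$. Since $f\ge0$, we also have $\frac13\le\beta\le3$ for all $q$ and large $N$.

**Proposition 5.** *We have $\bar n(q)=N\tilde q/\pi+o(M)$. For some $c_0>0$ and uniformly in $|x|\le N^{c_0}$,*
$$
\frac{\pi}{g\sqrt N}\Big[\mathcal N\Big(e(q)+\frac{\lambda x}{\sqrt N}\Big)-\bar n(q)\Big]=X(q)-\beta(q)\,x+\text{negligible}.\tag{21}
$$

*Proof. Step 1: adding the blocks.* Let $|e-e(q)|\le1/\ell$ and
$$Y=\widetilde{\mathcal N}(e)-\sum_\Lambda\mathcal N[J_\Lambda](e).$$
Lemma 1 gives $Y\prec N/\ell\le M/L$. Together with (17), this proves the formula for $\bar n$.

Now open the ring and cut it only at the two ends of one block. By Lemma 1, $Y$ is within $O_\prec(1)$ of a variable independent of that block. If the blocks are revealed one at a time, each martingale increment of $Y$ is therefore $O_\prec(1)$. Hence $Y-\mathbb EY\prec\sqrt{M/L}$.

The errors $\eta_\Lambda$ are independent and satisfy $\mathbb E\eta_\Lambda^2\prec\sqrt L$. Their centred sum is $O_\prec(\sqrt M)$ and has variance $O_\prec(M/\sqrt L)$. As $g\sqrt N=\sqrt M/v$, we obtain
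$$
\widetilde{\mathcal N}(e)-\mathbb E\widetilde{\mathcal N}(e)=\frac{g\sqrt N}{\pi}\,[X(q)+\text{negligible}].\tag{22}
$$

*Step 2: the mean density.* We need the density of states on the scale $\lambda/\sqrt N$, far below the level spacing of a block. It can be extracted from the fluctuations (22) by integration by parts.

Choose a smooth $\chi\ge0$ with integral $1$, supported where $P$ is bounded below. Put $\tau=\chi/P$ and $\zeta=-\chi'/P$. These functions are bounded, and
$$\mathbb E\tau(V_m)=1,\qquad \mathbb E\zeta(V_m)=0,\qquad \mathbb E[V_m\zeta(V_m)]=1 .$$
Let $h=J+\lambda V$ and $\Xi=\sum_m\zeta(V_m)$. For smooth compactly supported $\varphi$, the derivative of $\int\varphi\,\widetilde{\mathcal N}de$ in $V_m$ is $\lambda\varphi(h)_{mm}$. Therefore
$$
\lambda\,\mathbb E\,{\rm Tr}[\tau(V)\varphi(h)]=\int\varphi(e)\,\mathbb E[\Xi\,\widetilde{\mathcal N}(e)]\,de .
$$
By approximation, $\varphi$ may be the indicator of an interval $I$ within distance $1/\ell$ of $e(q)$.

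Orthogonality of martingale differences gives $\mathbb E[\Xi X]=\sqrt N\beta$ and $\|\Xi\|_{L^2}\le C\sqrt N$. By (22), the right-hand side equals $gN|I|(\beta+O(N^{-c}))/\pi$. On the left, every eigenvector with eigenvalue in $I$ obeys $\|D_1\psi\|\le C\|D_0\psi\|\le C\lambda(1+\|V\|)$. Lemma 2 then gives $\langle\psi,\tau(V)\psi\rangle=1+O_\prec(\lambda^{1/3})$ for all of them at once. Hence
$$
\mathbb E\,\#\{\text{eigenvalues of }h\text{ in }I\}=\frac{N|I|}{\pi v}\big(\beta+O(N^{-c})\big)+O(1).\tag{23}
$$
Since $\lambda/\sqrt N=\lambda^2/\sqrt M$ is smaller than $1/\ell$ by a power of $N$, Eqs. (22) and (23) prove (21) for $\widetilde{\mathcal N}$, with $c_0$ small enough.

*Step 3: the ring distance.* At a momentum $p=2\pi k/N$ with $0<|p|\le\pi$, the hopping term of $H/t$ has eigenvalue $j(p)+\delta j(p)$, where
$$
\delta j(p)=-\sum_{y\in\mathbb Z}\max(|y|,N/2)^{-a}e^{ipy},\qquad |\delta j(p)|\le CN^{-1-a}p^{-2}.\tag{24}
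$$
The formula holds because a constant sums to zero against $e^{ipy}$ over one period. The bound follows from two summations by parts.

The modes $|k|\le R=M^{1/3}$ give a perturbation of rank at most $3R$. Switch on $\delta j$ linearly in the other modes, and follow an eigenvalue while it is within $\lambda$ of $j(q)$. Put $b=\min(a,1)$ and fix a small $p_0>0$. For $|p|\le p_0$ and $|k|>R$, the hopping eigenvalue exceeds the followed eigenvalue by at least $c|p|^{b-1}$. The eigenvalue equation therefore bounds the sum of $|p|^{2b-2}|\hat\psi(p)|^2$ over these modes by $C\lambda^2\|V\|^2$. The speed of the eigenvalue is at most
$$
\sum_{|k|>R}|\delta j(p)|\,|\hat\psi(p)|^2\le\frac CN+C\lambda^2\|V\|^2N^{b-1}R^{-2b}\prec\frac{M^{1/3}}N ,
$$
because $N^{b-1}R^{-2b}\le CM^{b/3-1}\le CM^{-2/3}$. With $y=M^{2/5}/N$, we get w.o.p.
$$\widetilde{\mathcal N}(e+y)-3R\le\mathcal N(e)\le\widetilde{\mathcal N}(e-y)+3R .$$
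Both $R$ and $Ny$ are smaller than $\sqrt M$ by a power of $N$. So (21) passes to $\mathcal N$, after decreasing $c_0$. ∎

We now invert (21). The function $\bar n$ is continuous by (4), so for a bulk index $n$ we can choose $p_n$ with $\bar n(p_n)=n$. Then $p_n=q_n+O(\lambda^{3/2})$. If $q_n$ stays away from $\pi/2$, then $p_n=q_n+o(\lambda^2)$.

Put $U_n=\sqrt N(E_n-te(p_n))/W$. The event $U_n>x$ is exactly the event that (21), at $q=p_n$, is nonnegative. Taking $x=\pm N^\epsilon$ gives $U_n\prec1$. Next take a grid of spacing $N^{-c'}$ in $[-N^{c'},N^{c'}]$. For small $c'$, Chebyshev's inequality and a union bound show that all remainders on the grid are at most $N^{-c'}$, with probability $1-O(N^{-c'})$. With this probability $|U_n-X/\beta|\le CN^{-c'}$. Since both variables are $O_\prec(1)$, their difference is negligible.

Thus $\mathbb EU_n^2\le C$ throughout the bulk, including the centre. Away from the centre,
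$$
E_n=te(p_n)+\bar\varepsilon-\frac W{\sqrt N}\,[Z(p_n)+\text{negligible}],\qquad Z(p)=\frac1{\sqrt N}\sum_mV_m\cos2\theta_m(p).\tag{25}
$$

### 4.5 Covariance of the levels

**Lemma 6.** *For $p,p'$ in a compact subset of $(0,\pi)\setminus\{\pi/2\}$,*
$$
|\mathbb EZ(p)Z(p')|\le\frac{C}{1+|p-p'|/\lambda^2}+\frac C{1+|p+p'-\pi|/\lambda^2}.\tag{26}
$$
*If moreover $p\to q$, then*
$$
\mathbb EZ(p)Z(p')=\frac12\int_0^\infty\big[S_0(q,r)\cos2(p-p')r+S_1(q,r)\cos2(p+p'-\pi)r\big]dr+o(1).\tag{27}
$$

*Proof.* Here primes refer to the momentum $p'$, and $\langle\cdot\rangle$ averages over disorder and over $m$. Put
$$\phi=e^{2i(k\theta+k'\theta')},\qquad c_{k,k'}=\langle\phi\rangle,\qquad \alpha=2(kp+k'p').$$
Then $\mathbb EZ(p)Z(p')=\frac12{\rm Re}(c_{1,-1}+c_{1,1})$.

Before the rotation in (5), the two phases move for a time $V_m$ along the vector field $\mathcal X=gf(\theta)\partial_\theta+g'f(\theta')\partial_{\theta'}$. Expand to second order, average, and telescope within each block. For fixed $k,k'$ this gives
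$$
(1-e^{-i\alpha})c_{k,k'}+\tfrac12\langle\mathcal X^2\phi\rangle=O(\lambda^3+1/\ell)=o(\lambda^2).\tag{28}
$$
In particular $|c_{k,k'}|\le\min(1,C_{k,k'}\lambda^2/|1-e^{i\alpha}|)$, which proves (26).

For (27) we may pass to subsequences. If both $|p-p'|/\lambda^2$ and $|p+p'-\pi|/\lambda^2$ diverge, both sides tend to zero, the right one by the Riemann–Lebesgue lemma. Otherwise, since $q\ne\pi/2$, exactly one of the two ratios stays bounded, and only the corresponding term survives on each side. Set $\Omega=2(p-p')$ and $k'=-k$ in the first case, and $\Omega=2(p+p'-\pi)$ and $k'=k$ in the second. Write $c_k=c_{k,\mp k}$, with the upper sign for the first case.

The function $\mathcal X^2\phi/\phi$ equals $-4k^2(gf(\theta)\mp g'f(\theta'))^2$, plus multiples of $\sin2\theta$, $\sin4\theta$, $\sin2\theta'$ and $\sin4\theta'$. Every harmonic in it other than $1$ and $\cos2(\theta\mp\theta')$ shifts $\alpha$ by $\pm2q+o(1)$ or $\pm4q+o(1)$, modulo $2\pi$. By the bound following (28), these harmonics contribute $O(\lambda^4)$. What remains of the square is $A+B\cos2(\theta\mp\theta')$, up to $o(\lambda^2)$. In the first case $A=-B=g(q)^2$, and in the second $A,B$ are given by (7).

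After division by $\lambda^2$, every subsequential limit of (28) is thus a bounded solution of
$$
i\Omega c_k=k\,[\,2Ac_k+B(c_{k+1}+c_{k-1})\,]\quad(k\ge1),\qquad c_0=1.\tag{29}
$$
The first case is Berezinskii's recursion [8].

The bounded solution is unique. Indeed, $A\ge|B|$, so the difference $d_k$ of two solutions satisfies $|d_{k+1}|+|d_{k-1}|\ge2|d_k|$ and $d_0=0$. A bounded nonnegative convex sequence starting at zero vanishes.

To find the solution, let $F'=-(B+2AF+BF^2)$ with $F(0)=0$. In the two cases, respectively,
$$
F(r)=\frac r{\xi+r},\qquad F(r)=-\frac{B\sinh\kappa r}{\kappa\cosh\kappa r+A\sinh\kappa r}.
$$
Both are monotone with $|F|<1$, so $c_k=\int_0^\infty e^{i\Omega r}(F^k)'dr$, $k\ge1$, is bounded. Use $(F^k)'=-k(BF^{k-1}+2AF^k+BF^{k+1})$ and integrate by parts. This gives (29), with the boundary term at $k=1$ supplying $Bc_0$. Finally, $F'$ equals $S_0$ in the first case and $S_1$ in the second. ∎

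*Proof of Theorem 1.* By (18), the covariance of $\sqrt N\bar\varepsilon$ with $Z(p_n)$ tends to zero. Equation (8) now follows from (25), (27) and $p_n=q_n+o(\lambda^2)$. Each $X(p_n)$ is a sum of independent centred block contributions with $L^4$ norm $O(\sqrt{\ell/N})$. Lyapunov's theorem gives the Gaussian limit.

The ends of $I$ are $te(p)$ and $te(p')$, where $p,p'\to q$ and $p-p'=(\pi x+o(1))/\xi$. Proposition 5 gives the mean of $\mathcal N_I$, and the variance $(g^2N/\pi^2)\,[{\rm Var}(Z(p)-Z(p'))+o(1)]$. By (27) this is (9). ∎

### 4.6 Singular values in a bulk window

We prove Theorem 2. Let $\nu(s;G)$ be the number of singular values of $G$ above $s$. Weyl's inequalities give
$$
\nu(s+\eta;G+G')\le\nu(s;G)+\eta^{-2}\|G'\|_{\rm HS}^2 .\tag{30}
$$
Fix $\delta>0$ and let $K'=K\setminus(\pi/2-\delta,\pi/2+\delta)$. Put $Z_n=Z(p_n)$ for $q_n\in K'$ and $Z_n=0$ otherwise. Let $\mathcal Z$ be the matrix of the $N_r$ realizations of this vector. By (25) and the bound $\mathbb EU_n^2\le C$,
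$$
\mathcal E=\mathcal E_0-\frac W{\sqrt N}\mathcal Z+\mathcal R,\qquad {\rm rank}\,\mathcal E_0\le2,\qquad \mathbb E\|\mathcal R\|_{\rm HS}^2\le N_r(C\delta+o(1)).\tag{31}
$$
Here $\mathcal E_0$ has entries $te(p_n)+\bar\varepsilon$, and $C$ does not depend on $\delta$.

*Part (a).* We first find the spectrum of $\mathcal C=\mathbb E[ZZ^T]/M$ by the moment method of Ref. [18]. Pair each index $n<N/2$ with $N-n$, so that $\mathcal C$ has $2\times2$ entries. The matrix $\hat S(q,u)=S_{K'}(q,|u|/\lambda^2)/(4\lambda^2)$ does not depend on $N$. Lemma 6 gives
$$
\|M\mathcal C_{nn'}\|\le\frac C{1+|n-n'|/M},\qquad M\mathcal C_{nn'}\to\int_{\mathbb R}e^{2\pi ixu}\hat S(q,u)\,du .
$$
The limit is for $q_n\to q$ and $(n-n')/M\to x$, and holds for all but finitely many $q$.

Let $\mathcal C^{(x_0)}$ be $\mathcal C$ with its entries multiplied by $(1-|n-n'|/(Mx_0))_+$. Then $\lambda^2\|\mathcal C-\mathcal C^{(x_0)}\|_{\rm HS}^2\le C/x_0$. For fixed $x_0$, the row sums bound $\|\mathcal C^{(x_0)}\|$ uniformly in $N$. Dominated convergence gives, for each integer $d\ge2$,
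$$
\lambda^2\,{\rm Tr}\,(\mathcal C^{(x_0)})^d\to\int_0^{\pi/2}\frac{dq}\pi\int_{\mathbb R}du\;{\rm tr}\,\hat S^{(x_0)}(q,u)^d,
$$
where $\hat S^{(x_0)}$ is the convolution of $\hat S$ in $u$ with the Fejér kernel. The power can be replaced by any continuous $\varphi$ vanishing near zero, by approximating $\varphi(s)/s^2$ with polynomials.

As $x_0\to\infty$, $\hat S^{(x_0)}\to\hat S$ in $L^2$. Applying (30) to both the matrices and the symbols, we get
$$
\lambda^2\nu(s;\mathcal C)\to\int_0^{\pi/2}\frac{dq}\pi\int_{\mathbb R}du\;\nu(s;\hat S(q,u)).\tag{32}
$$
We used that the right-hand side is continuous in $s>0$. This holds because $\det(\hat S-s)$ is analytic in $u>0$ and tends to $s^2$, so its zeros form a null set.

Independence of the rows and $\mathbb EZ_n^4\le C$ give
$$
\lambda^2\,\mathbb E\Big\|\frac{\mathcal Z^T\mathcal Z}{N_rM}-\mathcal C\Big\|_{\rm HS}^2\le\frac{\lambda^2\,\mathbb E\|Z\|^4}{N_rM^2}\le\frac C{N_r\lambda^2}\to0 .
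$$
So (32) also holds, in probability, for the sample covariance. The singular values of $\mathcal E$ in question are of order $\lambda\sqrt{N_r}$. By (31), the expected number of singular values of $\mathcal R$ above $\eta\lambda\sqrt{N_r}$ is at most $(C\delta+o(1))/(\eta\lambda)^2$. Use (30) and let $N\to\infty$, then $\delta\to0$, then $\eta\to0$. This proves (11).

*Part (b).* If $\pi/2\notin K$, only one diagonal entry of $S_K$ survives. Since $W\sqrt\xi=tv$, the main term of (11) becomes
$$
\frac2\pi\int_K\Big(\frac{tv(q)}{2\sqrt\mu}-\xi(q)\Big)_+dq .
$$
It is continuous in $\mu$ and strictly decreasing where positive. It is at least $k_0$ exactly when the bracket is nonnegative on all of $K$, and then it equals $E_K/(\pi\sqrt\mu)-k_*$. Solving for $\mu$ gives (12).

*Part (c).* Consider the Gram matrix $G=\mathcal Z\mathcal Z^T/N$. By (26), each off-diagonal entry has second moment $N^{-2}\sum_{n,n'}(\mathbb EZ_nZ_{n'})^2=O(\lambda^2)$. By (27), each diagonal entry has mean $|K'|/2\pi+o(1)$. Its variance tends to zero, since additivity of cumulants over the blocks gives
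$${\rm Cov}(Z_n^2,Z_{n'}^2)=2(\mathbb EZ_nZ_{n'})^2+O(\ell/N).$$
Hence $\mathbb E\|G-|K'|/2\pi\|_{\rm HS}^2=o(N_r)$ when $N_r\lambda^2\to0$.

For fixed $N_r$, Eq. (31) with $\delta\to0$ shows that all squared singular values of $\mathcal E-\mathcal E_0$ tend to $|K|W^2/2\pi$. For $N_r\to\infty$, Eq. (30) shows this for all but a vanishing fraction of them. Adding $\mathcal E_0$ shifts the indices by at most two. ∎

### 4.7 Spectral edges

We prove Theorem 3. Take $K=[\delta,\pi-\delta]$, and let $Y$ be the vector of the $E_n-\mathbb EE_n-\bar\varepsilon$ with $q_n\notin K$. We do not compute its total variance $\Sigma=\mathbb E\|Y\|^2$. We show instead that it has no large principal component.

Almost surely the spectrum is simple, and $\partial Y_n/\partial\varepsilon_m=\psi_n(m)^2-1/N$. The matrix $\psi_n(m)^2$ has row sums $1$. Its column sums are the diagonal entries of the projector $\Pi$ onto the edge states.

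Choose a smooth $0\le\varphi\le1$, equal to $1$ on $j([3\delta,\pi-3\delta])$ and supported in $j([2\delta,\pi-2\delta])$. By (24), the eigenvalue distribution of the hopping term of $H/t$ tends to the law of $j(p)$ with uniform $p$. W.o.p. $\lambda\|V\|\le\sqrt\lambda$. For large $N$, Weyl's inequality then gives $\Pi\le1-\varphi(H/t)$. Moreover, $\varphi(H/t)$ is within $o(1)$ in norm of its value at $V=0$, which is a circulant matrix. Hence $\max_m\Pi_{mm}\le6\delta/\pi+o(1)$.

By Schur's test, the Jacobian of $Y$ has squared norm at most $C\delta$ w.o.p., and at most $4$ always. The Poincaré inequality extends to product measures with the same constant. For large $N$ it gives
$$
\|\mathbb E\,YY^T\|\le C\delta,\qquad {\rm Var}\,\|Y\|^2\le C\delta\Sigma+o(1).
$$
For an independent copy $Y'$, the first bound implies $\mathbb E\langle Y,Y'\rangle^2\le C\delta\Sigma$. The Gram matrix of $N_r$ copies of $Y$ is therefore $\Sigma$ times the identity, up to an error $O(\sqrt\delta(1+\Sigma))$ in $L^2$.

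Add to it the Gram matrix of $\mathcal E-\mathcal E_0$ for the window $K$, which tends to $|K|W^2/2\pi$ times the identity. The sum is the Gram matrix of the full level matrix after subtraction of a matrix of rank at most two. All its eigenvalues equal $\Sigma+|K|W^2/2\pi$, up to a relative error of order $\sqrt\delta$ in probability. By interlacing, $PS_3$ and $PS_{N_r-2}$ lie between the extreme eigenvalues. Letting $\delta\to0$ completes the proof. ∎

## 5 Conclusion and outlook

We have found the covariance of the bulk levels, away from the band centre, in the generalized Burin–Maksimov model with $a>0$ and $0<\gamma<1$. The hopping exponent enters it only through the velocity $v(q)$. The variance of a bulk window is spread over $\sim N^\gamma$ principal components in addition to the rigid shift. This is the same order as the number of sites attributed to an eigenstate in Ref. [2].

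The results give three ways to distinguish this spectrum from independent levels: the shift $k_*$ in (12), the saturation of (9), and the mirror correlation $S_1$. The first two measure $\xi$ from eigenvalues alone. They also give a practical condition for the singular-value method. In a bulk window it resolves the knee when $N_r\gg N^\gamma$, and gives an almost flat plot when $N_r\ll N^\gamma$.

We have not proved eigenstate decay, or Poisson statistics on the scale of a single spacing, and neither was used. The law (11) is established only for windows which avoid the spectral edges. Extending it to the edges, where $\xi(q)$ changes by powers of $N$, remains open.

## Appendix: Band-centre anomaly

Here we prove (19) for $|q-\pi/2|<\lambda^{3/2}$, where the term $\sin4\theta_m$ need not average out [19]. Write $q=\pi/2+\omega g^2$. We change the phase variable to $\Theta(\theta)=\int_0^\theta w$, with $w$ of period $\pi/2$ and mean $1$. Then $\Theta(\theta+\pi/2)=\Theta(\theta)+\pi/2$, and $\Theta(\theta)-\theta$ is bounded. If the derivatives of $w$ are bounded uniformly in $\omega$, Eq. (5) gives
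$$
\Theta(\theta_{m+1})-\Theta(\theta_m)=\frac\pi2+gV_m\,wf+g^2\Big[\omega w+\tfrac12V_m^2\,f\,(fw)'\Big]+O_\prec(\lambda^{5/2}),
$$
with all functions evaluated at $\theta_m$. Over a block the remainders sum to $O_\prec(L\lambda^{1/2})$, and $V_m^2$ can be replaced by $1$ as before.

Put $\sigma=(1+\cos^22\theta)^{1/2}$. Direct expansion gives
$$f(fw)'=\sigma(\sigma w)'+\phi,\qquad \phi(\theta+\pi/2)=-\phi(\theta).$$
Since $\phi(\theta+q)-\phi(\theta)=-2\phi(\theta)+O(\lambda^{3/2})$, Eq. (18) yields $g^2\sum\phi(\theta_m)\prec L\lambda^{3/2}$. It remains to choose $w$ so that $\omega w+\frac12\sigma(\sigma w)'$ is constant.

Use the coordinate $z$ with $dz=2\,d\theta/\sigma^2$, and regard $\sigma$ as a periodic function of $z$. Define
$$
u(z)=\int_0^\infty e^{-s}\,\sigma(z-s/\omega)\,ds\quad(\omega\ne0),\qquad u\equiv1\quad(\omega=0).
$$
Then $\partial_zu+\omega u=\omega\sigma$ and $1\le u\le\sqrt2$. All derivatives of $u$ are bounded uniformly in $\omega$, because $u$ is constant or an average of translates of $\sigma$.

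Take $w=c\,u/\sigma$, where $c\in[2^{-1/2},2^{1/2}]$ normalizes the mean to $1$. Then $\frac12\le w\le2$ and
$$\omega w+\tfrac12\sigma(\sigma w)'=c\,\omega .$$
Summing over the block and applying Sec. 2.3 proves (19), with $\tilde q=\pi/2+c\,(q-\pi/2)$. ∎
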